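\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On the Complexity of Nearly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Variational Inequalities (VIs) in $\R^m$ whose mapping is within uniform distance $\ell$ of an unknown monotone $L$-Lipschitz mapping. The monotone VI is assumed to have a solution within distance $D$ of the starting point. For a target residual $\eps$, let $\kappa=LD/\eps\ge3$ and $r=\eps/\ell$. We prove that $O(m\,\kappa^{O(1/r^2)}\ln^4\kappa)$ evaluations of the mapping suffice when $r\ge240$. We also prove that every randomized method needs $\kappa^{\Omega(1/r^2)}$ evaluations when $m\ge\ln^3\kappa$ and $1\le r\le c\sqrt{\ln\kappa}$, where $c>0$ is an absolute constant. Thus, no fixed multiple of $\ell$ can be reached with a number of evaluations polynomial in $m$ and $\ln\kappa$. Finally, we give a dimension-free method whose residual after $N$ evaluations is $O(LD/N+\ell\sqrt{\ln\ln N})$.
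\end{abstract}

\section{Introduction}\label{sec-intro}
Variational Inequalities (VIs) model optimality and equilibrium conditions in optimization, economics, and games~\cite{FP}. Monotone VIs can be solved by the projection methods of Korpelevich~\cite{Kor} and Popov~\cite{Pop}. Their anchored variants reach residual $\eps$ at the optimal dimension-free cost of order $1/\eps$~\cite{Dia,YR}, and cutting-plane methods do so at a cost polynomial in the dimension and $\ln(1/\eps)$~\cite{NOR}. The latter guarantee has been extended to non-monotone VIs that have a Minty solution~\cite{AFSZ}. Without such structure, exponentially many evaluations may be needed~\cite{HPV,BCCH}.

Arefizadeh and Nedi\'c~\cite{AN} singled out another class of non-monotone VIs. By their Theorem~8 and the remark after it, a VI has a solution if its mapping is continuous and lies within a bounded distance $\ell$ of a strongly monotone Lipschitz mapping. Their convergence results, however, require a Minty solution, which such a VI need not have. This raises the question of how accurately these VIs can be solved, and at what cost. The same question arises when a monotone mapping is evaluated with a persistent error.

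A solution of the monotone VI has residual at most $\ell$ in the perturbed VI. One might therefore expect that a residual of $1000\,\ell$, say, is about as easy to reach as in the monotone case. In this paper, we show that this is false, and we determine the order of the exponent that governs the cost. Let $L$ be the Lipschitz constant of the monotone mapping, let $D$ bound the initial distance to a solution of the monotone VI, and put $\kappa=LD/\eps\ge3$ and $r=\eps/\ell$. With $c,C$ denoting positive absolute constants, the contributions are as follows.

\smallskip\noindent
(1)~A lower bound of $\kappa^{c/r^2}$ evaluations for randomized methods, when $1\le r\le c\sqrt{\ln\kappa}$ and the dimension is $m\ge\ln^3\kappa$ (Theorem~\ref{thm-lower}). The hard instances are unconstrained and satisfy the existence condition of~\cite{AN}.

\noindent
(2)~An upper bound of $Cm\,\kappa^{C/r^2}\ln^4\kappa$ evaluations for $r\ge240$, over any closed convex set (Theorem~\ref{thm-upper}). For $\ln^3\kappa\le m\le\kappa$, the best residual attainable with polynomially many evaluations in $m$ is therefore of order $\ell\sqrt{\ln\kappa/\ln m}$ (Corollary~\ref{cor-threshold}).

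\noindent
(3)~A dimension-free upper bound of $C\kappa^{1+Ce^{-cr^2}}$ evaluations for $r\ge240$ (Theorem~\ref{thm-free}). It retains the optimal rate $LD/N$ while amplifying the perturbation by only $O(\sqrt{\ln\ln N})$ (Corollary~\ref{cor-rate}).

\smallskip
The lower bounds in~\cite{HPV,BCCH} concern mappings with no monotone structure at the scale of the target residual. In our instances, the departure from monotonicity is an arbitrarily small fixed fraction of that residual. On the algorithmic side, a direct use of accuracy certificates~\cite{NOR} turns a perturbation $\ell$ into a gap of order $\ell D$, and then into a residual of order $\sqrt{\ell LD}$. The analysis of the inexact Halpern method in~\cite{Dia} asks for errors of order $\eps/k^2$ at step $k$. For the related accumulation of errors in accelerated convex optimization, see~\cite{DGN}.

Several of our tools are classical. The outer loop of our method is an inexact proximal point method~\cite{Roc} with growing regularization, an idea used for unbiased stochastic noise in~\cite{AZ,CL}. The inner loop uses the weights of a discrete fractional derivative~\cite{Lub}, and its analysis rests on the multiplier inequality of Zames and Falb~\cite{ZF} and Willems and Brockett~\cite{WB}. The lower bound uses diagonally shifted grids, as in~\cite{Chan}.

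Section~\ref{sec-notions} describes the model. Section~\ref{sec-main} proves the lower bound and states the upper bounds. Section~\ref{sec-alg} develops the algorithms that prove them, and Section~\ref{sec-concl} concludes.

\section{Notions and Terminology}\label{sec-notions}
All norms are Euclidean. For a nonempty closed convex set $K\subseteq\R^m$, we denote the projection by $\Pi_K$ and the normal cone at $x\in K$ by $N_K(x)$. We write $[t]_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change. The constants in $O(\cdot)$ are also absolute.

\begin{defn}[Solutions and $\eps$-Solutions]
Given $F:K\to\R^m$, a point $x\in K$ solves VI$(K,F)$ if $\la F(x),y-x\ra\ge0$ for all $y\in K$. Equivalently, the natural mapping $F_K^{\rm nat}(x)=x-\Pi_K[x-F(x)]$ vanishes at $x$. We call $x\in K$ an $\eps$-solution if $\|F_K^{\rm nat}(x)\|\le\eps$.
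\end{defn}

For $K=\R^m$, we have $F_K^{\rm nat}=F$. In general, $x=\Pi_K[x+v]$ for $v\in N_K(x)$, and hence
\begin{equation}\label{eq-nat}
\|F_K^{\rm nat}(x)\|\le\|F(x)+v\|\qquad\hbox{for all }v\in N_K(x).
\end{equation}

\begin{assum}[Nearly Monotone VI]\label{as-main}
The set $K\subseteq\R^m$ is nonempty, closed, and convex, and $x^0\in K$. For some $L,D,\ell>0$, there is a monotone $L$-Lipschitz mapping $\varphi:K\to\R^m$ such that VI$(K,\varphi)$ has a solution $x^*$ with $\|x^*-x^0\|\le D$, and
\[\|F(x)-\varphi(x)\|\le\ell\qquad\hbox{for all }x\in K.\]
\end{assum}

A \emph{method} is given $K,x^0,L,D,\ell$, and $\eps$. It evaluates $F$ at adaptively chosen points of $K$ and returns a point of $K$. It has no access to $\varphi$. We count only the evaluations of $F$. Throughout,
\[\kappa=LD/\eps,\qquad r=\eps/\ell.\]

Let $A=\varphi+N_K$, which is a monotone set-valued mapping. For $\lambda>0$ and $w\in\R^m$, let $J_\lambda(w)$ be the unique solution of the strongly monotone problem VI$(K,\varphi+\lambda(\cdot-w))$; see~\cite[Theorem~2.3.3]{FP}. Put $A_\lambda(w)=\lambda(w-J_\lambda(w))$. We use the standard facts that $A_\lambda(w)\in A(J_\lambda(w))$ and that $A_\lambda$ is monotone and $\lambda$-Lipschitz on $\R^m$~\cite[Chapter~23]{BC}.

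\section{Main Results}\label{sec-main}
We prove the lower bound for unconstrained VIs, and then state the upper bounds for general constrained VIs.

\subsection{Unconstrained VI: The Lower Bound}

\begin{thm}\label{thm-lower}
There is an absolute constant $c>0$ with the following property. Let $L,D,\ell,\eps>0$ satisfy $\kappa\ge3$ and $1\le r\le c\sqrt{\ln\kappa}$. Let $m\ge\ln^3\kappa$, $K=\R^m$, and $x^0=0$. For every randomized method using at most $\kappa^{c/r^2}$ evaluations, there is an instance satisfying Assumption~\ref{as-main} on which its output $x$ has $\|F(x)\|>\eps$ with probability at least $3/4$. In this instance, $\varphi$ is strongly monotone and $F$ is Lipschitz continuous.
\end{thm}

The hard instance is a chain of $n$ blocks, called levels, at geometrically separated scales. Each level must match a hidden target, and the target changes when the state of an earlier level changes. The perturbation can conceal the targets of only about $n/r^2$ levels at a time. We choose these levels so that uncovering one target requires progress at two later levels, and making use of it destroys that progress. This forces the work to double repeatedly.

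\subsubsection{The Construction}
Fix integers $n\ge s\ge1$, and put
\[M=4n,\qquad p=200n,\qquad q=4\cdot10^6,\qquad k=5s+1.\]
Write $x\in\R^{nMp}$ as $(x_1,\dots,x_n)$, where $x_j=(x_{j,1},\dots,x_{j,M})$ and $x_{j,t}\in\R^p$. Let $u_j=q^jx_j$, and let $\hat u_{j,t}$ be the projection of $u_{j,t}$ on the unit ball. The instance is specified by \emph{hidden} unit vectors $e_{j,t,g}\in\R^p$, indexed by $j\in[n]$, $t\in[M]$, and $g\in\Z^{j-1}$.

For a given $x$, we define targets $b_j=(b_{j,1},\dots,b_{j,M})$ and scores $a_j\in[0,1]$ recursively. Given $a_1,\dots,a_{j-1}$, for each $t\in[M]$ let
\begin{align*}
g_{j,t}&=\big(\lfloor10^{j-i}a_i-t/M\rfloor\big)_{i<j},\\
\omega_{j,t}&=\min\Big\{1,\ \min_{i<j}\,8\cdot2^{j-i}\,{\rm dist}\big(10^{j-i}a_i-t/M,\Z\big)\Big\}.
\end{align*}
For $j=1$, the index $g_{1,t}$ is empty and $\omega_{1,t}=1$. We call $e_{j,t}:=e_{j,t,g_{j,t}}$ an \emph{active} vector, and set
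\begin{equation}\label{eq-score}
\begin{gathered}
b_{j,t}=\omega_{j,t}e_{j,t},\qquad
\mu_{j,t}=\big[\omega_{j,t}-\max\{\tfrac14,\la\hat u_{j,t},e_{j,t}\ra\}\big]_+,\\
a_j=\min\Big\{1,\frac4M\sum_{t=1}^M\mu_{j,t}\Big\}.
\end{gathered}
\end{equation}
For each $i<j$, at most $2^{-(j-i)}M/4+1$ values of $t$ make the $i$-th term in $\omega_{j,t}$ smaller than $1$. These counts add up to at most $M/4+n=M/2$. Therefore,
\begin{equation}\label{eq-half}
\omega_{j,t}=1\quad\hbox{for at least $M/2$ values of $t$}.
\end{equation}

With any $a\in[0,1]^n$ we associate \emph{heights} $h_j=h_j(a)$ and coefficients $\rho_j=\rho_j(a)$. Letting $\chi(t)=\min\{1,[t]_+\}$, they are
\begin{align*}
h_1&=0,\qquad h_{j+1}=[h_j+4a_j-1]_+,\\
\rho_j&=\chi\Big([h_j-k]_++\Big[\sum_{i=j+1}^n\chi(h_j+2-h_i)-7\Big]_+\Big).
\end{align*}
Finally, we define the two mappings level by level:
\[\varphi_j(x)=u_j-b_j,\qquad F_j(x)=u_j-\rho_jb_j.\]

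\begin{lem}\label{lem-instance}
The following hold for every choice of the hidden vectors.
\begin{itemize}
\item[(a)] The mapping $\varphi$ is $1$-strongly monotone and $2q^n$-Lipschitz, and its zero has norm at most $\sqrt M$.
\item[(b)] The mapping $F$ is Lipschitz continuous, and $\|F(x)-\varphi(x)\|\le\sqrt{56Ms}$ for all $x$.
\item[(c)] If the scores of $x$ satisfy $\sum_ja_j\ge n/4$, then $\|\varphi(x)\|\ge\sqrt{Mn}/16$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $\Delta$ denote the difference of a quantity at two points, and put
\[W_j=8\sum_{i<j}20^{j-i}|\Delta a_i|.\]
Then $|\Delta\omega_{j,t}|\le W_j$. If $g_{j,t}$ differs at the two points, then for some $i$ an integer lies between the two values of $10^{j-i}a_i-t/M$. In that case the two values of $\omega_{j,t}$ add up to at most $W_j$. Since $0\le\mu_{j,t}\le\omega_{j,t}$, in both cases we have
\[\|\Delta b_{j,t}\|\le W_j,\qquad|\Delta\mu_{j,t}|\le W_j+\|\Delta u_{j,t}\|.\]
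Hence $|\Delta a_j|\le4(W_j+\|\Delta u_j\|/\sqrt M)$, and
\[W_{j+1}=20W_j+160|\Delta a_j|\le660\big(W_j+\|\Delta u_j\|/\sqrt M\big).\]
As $W_1=0$, the scores are Lipschitz continuous, and
\begin{equation}\label{eq-causal}
\|\Delta b_j\|\le\sqrt M\,W_j\le\sum_{i<j}660^{j-i}\|\Delta u_i\|.
\end{equation}
Let $\xi_j=q^{j/2}\|\Delta x_j\|$. Since $660/\sqrt q\le1/3$, we obtain
\[\la\Delta\varphi,\Delta x\ra\ge\sum_j\xi_j^2-\sum_{i<j}3^{-(j-i)}\xi_i\xi_j\ge\frac12\sum_j\xi_j^2\ge\|\Delta x\|^2.\]
Relation~\eqref{eq-causal} also gives $\|\Delta b_j\|\le q^n\sum_{i<j}3^{-(j-i)}\|\Delta x_i\|$, and so $\|\Delta\varphi\|\le2q^n\|\Delta x\|$. At the zero of $\varphi$, we have $x_j=q^{-j}b_j$ with $\|b_j\|\le\sqrt M$, which gives the bound on its norm.

(b) The scores and targets are bounded and Lipschitz continuous, so $F$ is Lipschitz continuous. If $\rho_j<1$, then $h_j<k+1$ and at most seven levels $i>j$ have $h_i\le h_j+1$. Thus, for each $\nu\in\{0,\dots,k\}$, at most eight levels have both $\rho_j<1$ and $h_j\in[\nu,\nu+1)$. It follows that $\|F(x)-\varphi(x)\|^2\le8(k+1)M\le56Ms$.

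(c) Since $b_{j,t}$ lies in the unit ball,
\[\mu_{j,t}\le|\la b_{j,t}-\hat u_{j,t},e_{j,t}\ra|\le\|b_{j,t}-u_{j,t}\|.\]
Hence $a_j\le4\|\varphi_j(x)\|/\sqrt M$. The claim follows by summing over $j$ and using the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{The Doubling Argument}
For $a,a'\in[0,1]^n$ and $j\in[n+1]$, let
\[d_j(a,a')=\max_{i<j}10^{j-i}|a_i-a_i'|,\]
with $d_1=0$. These are pseudometrics, and the definitions give
\begin{equation}\label{eq-metric}
d_{j+1}(a,a')=10\max\{d_j(a,a'),|a_j-a_j'|\},\qquad|h_j(a)-h_j(a')|\le\tfrac49\,d_j(a,a').
\end{equation}
We say that level $j$ is \emph{matched} in $a$ if $a_j\le1/2$.

\begin{lem}\label{lem-two}
If $\rho_j(a)>0$ and $h_j(a)\le k$, then at least two levels $i>j$ are matched in $a$ and satisfy $h_i(a)<h_j(a)+4$.
\end{lem}
\begin{proof}
Let $X$ be the number of such levels. By the definition of $\rho_j$, at least eight levels $i>j$ have $h_i<h_j+2$. At least $8-X$ of them are unmatched.

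Consider $\bar h_i=\min\{h_i,h_j+3\}$ for $j<i\le n+1$. Since $\bar h_{j+1}\ge h_j-1$, we have $\bar h_{n+1}-\bar h_{j+1}\le4$. At an unmatched level $i$, the height grows by more than $1$. There $\bar h$ does not decrease, and it grows by at least $1$ if $h_i<h_j+2$. At a matched level $i$, the value of $\bar h$ drops by at most $1$, and it does not drop if $h_i\ge h_j+4$. Therefore $(8-X)-X\le4$, that is, $X\ge2$.
\end{proof}

\begin{lem}\label{lem-doubling}
Let $a^1,\dots,a^N\in[0,1]^n$, with $N<2^s$. Assume that for all $\nu$ and $j$,
\begin{equation}\label{eq-parent}
a_j^\nu<1\quad\Longrightarrow\quad\rho_j(a^{\nu'})>0\ \hbox{ and }\ d_j(a^\nu,a^{\nu'})\le1\ \hbox{ for some }\nu'<\nu.
\end{equation}
Then $\sum_ja_j^\nu\ge n/4$ for every $\nu$.
\end{lem}
\begin{proof}
Let $\mathcal A=\{a^1,\dots,a^N\}$. For $a\in\mathcal A$ and $j\in[n]$, define the shell
\[\Sigma(a,j)=\{a''\in\mathcal A\mid d_j(a,a'')\le2<d_{j+1}(a,a'')\}.\]
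For a fixed $a$, the shells are pairwise disjoint, because $d_j$ is non-decreasing in $j$. We prove by induction on the integer $\theta\ge0$ that
\begin{equation}\label{eq-claim}
\hbox{if $j$ is matched in $a\in\mathcal A$ and $h_j(a)\le k-5\theta$, then $|\Sigma(a,j)|\ge2^\theta$.}
\end{equation}

Start from $a$, and use~\eqref{eq-parent} at level $j$ repeatedly to pass to earlier members of the sequence. Stop at the first member $a'$ for which $a_j'=1$ or $d_j(a,a')\ge1/2$. Since $a_j\le1/2$, at least one step is taken. The process ends because the indices decrease. Using~\eqref{eq-metric}, we get
\begin{equation}\label{eq-ancestor}
\rho_j(a')>0,\qquad d_j(a,a')\le\tfrac32,\qquad d_{j+1}(a,a')\ge5.
\end{equation}
If $a''\in\mathcal A$ and $d_{j+1}(a',a'')\le2$, then $d_j(a,a'')\le\frac32+\frac15$ and $d_{j+1}(a,a'')\ge3$. Such an $a''$ lies in $\Sigma(a,j)$. Consequently,
\begin{equation}\label{eq-nest}
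a'\in\Sigma(a,j),\qquad\Sigma(a',i)\subseteq\Sigma(a,j)\quad\hbox{for all }i>j.
\end{equation}
This proves~\eqref{eq-claim} for $\theta=0$.

For $\theta\ge1$, relations~\eqref{eq-metric} and~\eqref{eq-ancestor} give $h_j(a')\le k-5\theta+1\le k$. By Lemma~\ref{lem-two}, two levels $i>j$ are matched in $a'$ and have $h_i(a')\le k-5(\theta-1)$. Their shells are disjoint, and each has at least $2^{\theta-1}$ elements. Now~\eqref{eq-nest} completes the induction.

Take $\theta=s$ in~\eqref{eq-claim}. Since $N<2^s$, no member of $\mathcal A$ has a matched level of height at most $1$. In particular, $h_j+4a_j-1$ is never negative. Thus, for every $a\in\mathcal A$, we have $\sum_j(4a_j-1)=h_{n+1}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Choose
\[n=\Big\lfloor\frac{\ln(\kappa/80)}{\ln q}\Big\rfloor,\qquad s=\Big\lfloor\frac n{10^5r^2}\Big\rfloor,\qquad\eps_0=\frac{\sqrt{Mn}}{40}.\]
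For a small enough $c$, the condition $1\le r\le c\sqrt{\ln\kappa}$ gives $s\ge2$ and $2^s-2\ge\kappa^{c/r^2}$. The construction has dimension $800n^3\le\ln^3\kappa\le m$. We let both mappings be the identity on any remaining coordinates.

By Lemma~\ref{lem-instance}, Assumption~\ref{as-main} holds with $L_0=2q^n$, $D_0=\sqrt M$, and $\ell_0=\eps_0/r$. Moreover, $L_0D_0/\eps_0\le80q^n\le\kappa$. Replacing $F(x)$ by $(\eps/\eps_0)F(D_0x/D)$, and likewise for $\varphi$, gives an instance with the prescribed $L,D,\ell$. It therefore suffices to treat the unscaled instance with target $\eps_0$.

Fix the random choices of the method, and count its output as one more query. There are then fewer than $2^s$ queries. Draw the hidden vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. Only finitely many of them can ever be active.

Consider a simulated run that maintains a set of \emph{disclosed} hidden vectors, initially empty. At each query, it computes the scores by~\eqref{eq-score}, except that it replaces the maximum by $1/4$ whenever the active vector has not been disclosed at an earlier query. It then computes the $\rho_j$, discloses all active vectors at the levels with $\rho_j>0$, and answers $(u_j-\rho_jb_j)_{j\in[n]}$. This answer involves disclosed vectors only.

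Given the past of the simulation, the next query and the indices of its active vectors are determined, while the undisclosed vectors are still independent and uniform. By Hoeffding's inequality, an active vector that is undisclosed before the query satisfies $\la\hat u_{j,t},e_{j,t}\ra>1/4$ with probability at most $e^{-p/32}$. The probability that this ever happens is at most $2^snMe^{-p/32}\le1/4$. If it never happens, induction over the queries and the levels shows that the simulated run and the true run have the same scores and answers.

The simulated scores satisfy~\eqref{eq-parent}. Indeed, if no active vector at level $j$ was disclosed earlier, then~\eqref{eq-half} gives $\sum_t\mu_{j,t}\ge3M/8$, and so $a_j=1$. Otherwise, an earlier query had $\rho_j>0$ and the same index $g_{j,t}$ for some $t$. The two score vectors are then at $d_j$-distance at most $1$.

By Lemmas~\ref{lem-doubling} and~\ref{lem-instance}, with probability at least $3/4$ every query $x$, including the output, satisfies
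\[\|F(x)\|\ge\sqrt{Mn}/16-\ell_0\ge\tfrac32\eps_0.\]
Averaging over the random choices of the method yields a fixed choice of hidden vectors with the claimed property.
\end{proof}

For a fixed $r\ge1$ and large $m$, the choice $\ln\kappa=m^{1/3}$ gives a lower bound of $\exp(cm^{1/3}/r^2)$ evaluations. With exact access to the monotone mapping, polynomially many in $m$ would suffice~\cite{NOR,AFSZ}.

\subsection{Constrained VI: The Upper Bounds}
The next two theorems are proved in Section~\ref{sec-alg}. Neither requires $F$ to be continuous or $K$ to be bounded. The first shows that the exponent in Theorem~\ref{thm-lower} has the correct order.

\begin{thm}\label{thm-upper}
Let Assumption~\ref{as-main} hold, with $\kappa\ge3$ and $r\ge240$. A deterministic method finds an $\eps$-solution of VI$(K,F)$ using at most $Cm\,\kappa^{C/r^2}\ln^4\kappa$ evaluations of $F$.
\end{thm}

\begin{cor}\label{cor-threshold}
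Let $\kappa\ge3$, $r\ge1$, and $m\ge\max\{3,\ln^3\kappa\}$, and consider the instances satisfying Assumption~\ref{as-main}.
\begin{itemize}
\item[(a)] If $\eps\ge240\,\ell\max\{1,\sqrt{\ln\kappa/\ln m}\}$, then $m^C$ evaluations suffice to find an $\eps$-solution.
\item[(b)] If a method using at most $m^\beta$ evaluations, $\beta\ge1$, finds an $\eps$-solution of every unconstrained instance with probability at least $1/2$, then $\eps\ge c\,\ell\sqrt{\ln\kappa/(\beta\ln m)}$.
\end{itemize}
\end{cor}
\begin{proof}
In (a), we have $\kappa^{1/r^2}\le m$ and $\ln^4\kappa\le m^2$, so Theorem~\ref{thm-upper} applies. In (b), Theorem~\ref{thm-lower} shows that $r>c\sqrt{\ln\kappa}$ or $m^\beta>\kappa^{c/r^2}$. Either inequality implies the claim.
\end{proof}

\begin{thm}\label{thm-free}
Let Assumption~\ref{as-main} hold, with $\kappa\ge3$ and $r\ge240$. A deterministic method finds an $\eps$-solution of VI$(K,F)$ using at most $C\kappa^{1+Ce^{-cr^2}}$ evaluations of $F$ and projections on $K$. Its only other vector operations are linear combinations.
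\end{thm}

\begin{cor}\label{cor-rate}
Let Assumption~\ref{as-main} hold. For every $N$ larger than an absolute constant, a deterministic method using at most $N$ evaluations returns $x\in K$ with
\[\|F_K^{\rm nat}(x)\|\le C\Big(\frac{LD}N+\ell\sqrt{\ln\ln N}\Big).\]
\end{cor}
\begin{proof}
Let $\eps=C_1(LD/N+\ell\sqrt{\ln\ln N})$, and enlarge $D$ so that $\kappa=N/C_1\ge3$. For a large absolute constant $C_1$, we have $r\ge240$ and $e^{-cr^2}\ln\kappa\le1$. The bound in Theorem~\ref{thm-free} is then $O(N/C_1)$, which is at most $N$.
\end{proof}

For deterministic dimension-free methods, the term $LD/N$ cannot be improved even when $F=\varphi$~\cite{YR}.

\section{Algorithms}\label{sec-alg}
Both upper bounds come from one scheme with three parts. The first evaluates $A_\lambda$ with an error of order $\ell$. The second solves a strongly monotone equation up to a constant multiple of the evaluation error, at a cost polynomial in its condition number. The third splits the problem into stages with smaller condition numbers. The errors of the stages add up in squares, so we can afford a number of stages of order $r^2$.

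\subsection{Approximate Resolvents}
We use Gr\"unbaum's theorem~\cite{Gru}: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

\begin{lem}\label{lem-res}
Let Assumption~\ref{as-main} hold. Let $w\in\R^m$, $\lambda>0$, and $R\ge\delta\ge\ell$ be given, with $\|A_\lambda(w)\|\le R$. A point $\bar z\in K$ with $\lambda\|\bar z-J_\lambda(w)\|\le4\delta$ can be found
\begin{itemize}
\item[(a)] by the Korpelevich method, with $O\big((1+L/\lambda)\ln(2R/\delta)\big)$ evaluations and projections;
\item[(b)] by a cutting-plane method, with $O\big(m\ln(2(1+L/\lambda)R/\delta)\big)$ evaluations.
\end{itemize}
In particular, $\lambda(w-\bar z)$ is within distance $4\delta$ of $A_\lambda(w)$.
\end{lem}
\begin{proof}
Let $z=J_\lambda(w)$, $G_0(x)=\varphi(x)+\lambda(x-w)$, and $G(x)=F(x)+\lambda(x-w)$. Since $z$ solves VI$(K,G_0)$, for all $x\in K$ we have
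\begin{equation}\label{eq-cut}
\la G(x),x-z\ra\ge\lambda\|x-z\|^2-\delta\|x-z\|\ge\frac\lambda2\|x-z\|^2-\frac{\delta^2}{2\lambda}.
\end{equation}

(a) Start at $\Pi_K[w]$, which is within distance $R/\lambda$ of $z$. With $\alpha=1/(2(L+\lambda))$, iterate
\[y=\Pi_K[x-\alpha G(x)],\qquad x^+=\Pi_K[x-\alpha G(y)].\]
The two projection inequalities give the usual estimate
\[\|x^+-z\|^2\le\|x-z\|^2-\|x-y\|^2+\alpha^2\|G(x)-G(y)\|^2-2\alpha\la G(y),y-z\ra.\]
Here $\alpha^2\|G(x)-G(y)\|^2\le\frac12\|x-y\|^2+8\alpha^2\delta^2$. Using~\eqref{eq-cut} and $\alpha\lambda\le1/2$, we obtain
\begin{align*}
\|x^+-z\|^2&\le\|x-z\|^2-\tfrac12\|x-y\|^2-\alpha\lambda\|y-z\|^2+5\alpha\delta^2/\lambda\\
&\le(1-\alpha\lambda/2)\|x-z\|^2+5\alpha\delta^2/\lambda.
\end{align*}
After $t$ steps, $\lambda^2\|x-z\|^2\le(1-\alpha\lambda/2)^tR^2+10\delta^2$, which proves (a).

(b) We construct an accuracy certificate in the sense of~\cite{NOR}. The set $K_0=\{x\in K\mid\|x-w\|\le R/\lambda\}$ contains $z$ and has diameter at most $d=2R/\lambda$. Let $g_0$ be the value of $G$ at some point of $K_0$, and put $V=(L+\lambda)d+2\delta$. The vector $G_0(z)$ and all values of $G$ on $K_0$ are within distance $V$ of $g_0$. Since $z$ solves VI$(K,G_0)$, it lies in
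\[K_1=\Big\{x\in K_0\ \Big|\ \la g_0,x\ra\le\min_{y\in K_0}\la g_0,y\ra+Vd\Big\}.\]
Moreover, $|\la G(x),y-y'\ra|\le2Vd$ for all $x,y,y'\in K_1$.

We work in the affine hull of $K_1$. For $t\ge1$, let $x_t$ be the centroid of $K_t$, let $g_t=G(x_t)$, and let $K_{t+1}=\{y\in K_t\mid\la g_t,y-x_t\ra\le0\}$. If $\la g_t,\cdot\ra$ is constant on $K_1$, then~\eqref{eq-cut} shows that we can return $x_t$.

Otherwise, put $\theta=\delta^2/(2\lambda Vd)<1$. After $T=O(m\ln(2/\theta))$ steps, the volume of $K_{T+1}$ is less than $\theta^m$ times that of $K_1$. Hence, for every $y\in K_1$, some point of $y+\theta(K_1-y)$ has been cut off, and so
\[\min_{t\le T}\la g_t,x_t-y\ra\le2\theta Vd=\delta^2/\lambda.\]
By the minimax theorem, there are convex weights $\pi_t$ with $\sum_t\pi_t\la g_t,x_t-y\ra\le\delta^2/\lambda$ for all $y\in K_1$. Finding them requires no further evaluations. Taking $y=z$ and using~\eqref{eq-cut}, we see that $\bar z=\sum_t\pi_tx_t$ satisfies $\lambda\|\bar z-z\|\le\sqrt3\,\delta$. Finally, $1/\theta=O((1+L/\lambda)R^2/\delta^2)$.
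\end{proof}

\subsection{A Method with Long Memory}
Define the weights $\gamma_j$ and their tails $\tau_k$ by
\[\sqrt{1-\zeta}=1-\sum_{j\ge1}\gamma_j\zeta^j,\qquad\tau_k=\sum_{j\ge k}\gamma_j.\]
Then $\gamma_j>0$, $\gamma_1=1/2$, $\tau_1=1$, and $\tau_k=4^{1-k}\binom{2k-2}{k-1}\le k^{-1/2}$. For a sequence $v=(v_k)_{k\in\Z}$ in $\R^m$, let
\[(Pv)_k=v_k-\sum_{j\ge1}\gamma_jv_{k-j}.\]
Norms and inner products of sequences are those of the space of square-summable sequences.

\begin{lem}\label{lem-mult}
Let $v$ and $y$ be finitely supported sequences such that $\la y_k-y_i,v_k-v_i\ra\ge0$ for all $k,i\in\Z$. Then $\|Pv\|\le\sqrt2\,\|Pv+y\|$.
\end{lem}
\begin{proof}
Let $P_0=(P+P^*)/2$. Since the weights add up to $1$,
\[\la y,P_0v\ra=\frac12\sum_{j\ge1}\gamma_j\sum_k\la y_k-y_{k-j},v_k-v_{k-j}\ra\ge0.\]
The Fourier symbol of $P$ is $\sqrt{1-\zeta}$, $|\zeta|=1$, whose argument lies in $[-\pi/4,\pi/4]$. The symbol of $P_0$ is its real part. By Parseval's identity, $\la Pv,P_0v\ra=\|P_0v\|^2$ and $\|Pv\|\le\sqrt2\|P_0v\|$. Thus $\|P_0v\|^2\le\la Pv+y,P_0v\ra$, and the Cauchy--Schwarz inequality completes the proof.
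\end{proof}

Let $S:\R^m\to\R^m$ be a mapping. Starting from $w_0$, consider the method
\begin{equation}\label{alg-memory}
w_k=\tau_kw_0+\sum_{j=1}^{k-1}\gamma_jw_{k-j}-\eta g_{k-1},\qquad k\ge1,
\end{equation}
where the $g_k$ are arbitrary vectors with $\|g_k-S(w_k)\|\le\sigma$.

\begin{lem}\label{lem-memory}
Let $S$ be $\lambda$-strongly monotone and $\Lambda$-Lipschitz, with zero $w^*$. Let $R\ge2\sigma>0$ and $\lambda\|w_0-w^*\|\le R$. Choose
\[\eta=\frac\lambda{4\Lambda^2},\qquad N=\Big\lceil\Big(\frac{8\Lambda^2R}{\lambda^2\sigma}\Big)^4\Big\rceil.\]
Then every iterate of~\eqref{alg-memory} satisfies $\lambda\|w_k-w^*\|\le R$. Moreover, if $k\in[N]$ minimizes $\|g_k\|$, then $\|S(w_k)\|\le10\sigma$.
\end{lem}
\begin{proof}
For every $w$, strong monotonicity and Lipschitz continuity give
\begin{equation}\label{eq-contract}
\big\|\tfrac12(w-w^*)-\eta S(w)\big\|\le\sqrt{\tfrac14-\eta\lambda+\eta^2\Lambda^2}\;\|w-w^*\|\le\tfrac12(1-\eta\lambda)\|w-w^*\|.
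\end{equation}
Put $V=R/\lambda$. The coefficients of the iterates in~\eqref{alg-memory} add up to $1$, and that of $w_{k-1}$ is at least $1/2$. By induction,
\[\|w_k-w^*\|\le(1-\eta\lambda/2)V+\eta\sigma\le V.\]

Let $v_k=w_k-w^*$ for $k\in[N]$, and $v_k=0$ otherwise. For all $k\in\Z$, let
\[y_k=\eta S(w^*+v_k),\qquad f_k=(Pv)_k+y_{k-1}.\]
We have $f_k=0$ for $k\le0$, and $\|f_1\|=\|v_1\|\le\tau_1V$. For $2\le k\le N$, the recursion gives
\[f_k=\tau_k(w_0-w^*)-\eta\big(g_{k-1}-S(w_{k-1})\big),\]
so $\|f_k\|\le\tau_kV+\eta\sigma$. For $k>N$, we have $\|f_k\|\le t_kV$ with $t_k=\sum_{i=1}^N\gamma_{k-i}\le1$, where~\eqref{eq-contract} is used for $k=N+1$. Since $\sum_{k>N}t_k=\sum_{k=1}^N\tau_k\le2\sqrt N$, the choice of $N$ yields
\[\|f\|\le\eta\sigma\sqrt N+2VN^{1/4}\le2\eta\sigma\sqrt N.\]

The sequence $(v_k-v_{k-1})$ equals $P^2v$, and so its norm is at most $\sqrt2\|Pv\|$. Hence the sequence $(y_k-y_{k-1})$ has norm at most $\sqrt2\,\eta\Lambda\|Pv\|$. Lemma~\ref{lem-mult} gives
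\[\|Pv\|\le\sqrt2\,\|Pv+y\|\le\sqrt2\,\|f\|+2\eta\Lambda\|Pv\|.\]
As $\eta\Lambda\le1/4$, we get $\|Pv\|\le3\|f\|$, and therefore $\|y\|\le\|f\|+\|Pv\|\le8\eta\sigma\sqrt N$. Thus some $k\in[N]$ has $\|S(w_k)\|\le8\sigma$. Selecting by $\|g_k\|$ loses at most $2\sigma$.
\end{proof}

\subsection{The Multistage Method}
Choose an integer $I\ge1$, tolerances $\delta_0\ge\dots\ge\delta_I\ge\ell$, and parameters $\lambda_0\le\dots\le\lambda_I$ such that
\begin{equation}\label{eq-params}
\sum_{i=0}^I\delta_i^2\le\Big(\frac\eps{120}\Big)^2,\qquad\lambda_0=\frac{\delta_0}D,\qquad\lambda_I=L.
\end{equation}
Write $q_i=\lambda_i/\lambda_{i-1}$. For $i=1,\dots,I$, stage $i$ applies Lemma~\ref{lem-memory} to
\[S_i(w)=A_{\lambda_i}(w)+\lambda_{i-1}(w-x^{i-1}),\]
with $w_0=x^{i-1}$, $\lambda=\lambda_{i-1}$, $\Lambda=2\lambda_i$, $\sigma=4\delta_i$, and $R=\eps$. The values of $A_{\lambda_i}$ are approximated by Lemma~\ref{lem-res}, with tolerance $\delta_i$ and bound $2q_i\eps$. Let $w^i$ be the selected iterate, and let $x^i\in K$ be the approximation of $J_{\lambda_i}(w^i)$ computed there. The output of the method is
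\[\hat x=\Pi_K\big[x^I-F(x^I)/L\big].\]

\begin{lem}\label{lem-outer}
Let Assumption~\ref{as-main} hold. With the parameters chosen as above, $\hat x$ is an $\eps$-solution of VI$(K,F)$. Stage $i$ computes $O(q_i^8(\eps/\delta_i)^4)$ approximate resolvents.
\end{lem}
\begin{proof}
We show by induction that there are $z^i\in K$ and $y^i\in A(z^i)$ with
\begin{equation}\label{eq-invariant}
\lambda_i\|x^i-z^i\|\le4\delta_i,\qquad\|y^i\|^2\le44^2\sum_{j<i}\delta_j^2.
\end{equation}
For $i=0$, take $z^0=x^*$ and $y^0=0$. Suppose that~\eqref{eq-invariant} holds for $i-1$. For an arbitrary $w$, put
\[z=J_{\lambda_i}(w),\qquad y=A_{\lambda_i}(w),\qquad u=S_i(w)+\lambda_{i-1}(x^{i-1}-z^{i-1}).\]
Then $\lambda_{i-1}(z-z^{i-1})=u-(1+1/q_i)y$. Monotonicity of $A$ gives $\la y-y^{i-1},y\ra\le\|y-y^{i-1}\|\,\|u\|$. Therefore,
\begin{equation}\label{eq-squares}
\|y\|^2-\|y^{i-1}\|^2=2\la y-y^{i-1},y\ra-\|y-y^{i-1}\|^2\le\|u\|^2\le\big(\|S_i(w)\|+4\delta_{i-1}\big)^2.
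\end{equation}

At the zero $w^*$ of $S_i$, this shows that $\lambda_{i-1}\|x^{i-1}-w^*\|=\|A_{\lambda_i}(w^*)\|\le\eps$. Every $w$ with $\lambda_{i-1}\|w-w^*\|\le\eps$ has $\|A_{\lambda_i}(w)\|\le2q_i\eps$, so Lemma~\ref{lem-res} applies at such a point. By induction over the inner iterations, all iterates of~\eqref{alg-memory} stay in this ball and all evaluation errors are at most $4\delta_i$. Lemma~\ref{lem-memory} gives $\|S_i(w^i)\|\le40\delta_i$ and the stated number of resolvents. Using~\eqref{eq-squares} at $w^i$ proves~\eqref{eq-invariant}, with $z^i=J_{\lambda_i}(w^i)$ and $y^i=A_{\lambda_i}(w^i)$.

For the final step, note that $z^I=\Pi_K[z^I-(\varphi(z^I)-y^I)/L]$. Non-expansiveness of the projection gives $L\|\hat x-z^I\|\le2L\|x^I-z^I\|+\ell+\|y^I\|$, and hence
\[L\|\hat x-x^I\|\le13\delta_I+\|y^I\|.\]
The vector $v=L(x^I-\hat x)-F(x^I)$ belongs to $N_K(\hat x)$, and
\[\|F(\hat x)+v\|\le2L\|\hat x-x^I\|+2\ell\le28\delta_I+2\|y^I\|\le\tfrac{116}{120}\,\eps.\]
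The claim follows from~\eqref{eq-nat}.
\end{proof}

It remains to choose the parameters. With cutting planes, all resolvents have about the same cost, so we use equal ratios $q_i$.

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let
\[I=\min\big\{\lfloor r^2/120^2\rfloor-1,\ \lceil\ln\kappa\rceil\big\},\qquad\delta_i=\frac\eps{120\sqrt{I+1}}\ge\ell.\]
Let $\lambda_0=\delta_0/D$, and let every $q_i$ equal $(120\sqrt{I+1}\,\kappa)^{1/I}=O(\kappa^{1/I})$. Then~\eqref{eq-params} holds. By Lemma~\ref{lem-outer}, the method computes $O(I^3\kappa^{8/I})$ resolvents. By Lemma~\ref{lem-res}(b), each takes $O(m\ln\kappa)$ evaluations. The result follows because $I=O(\ln\kappa)$ and $\kappa^{8/I}\le\max\{e^8,\kappa^{C/r^2}\}$.
\end{proof}

With the Korpelevich method, resolvents become cheaper as $\lambda_i$ grows. Later stages can therefore afford much larger ratios.

\begin{proof}[Proof of Theorem~\ref{thm-free}]
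Let $H=\ln(240\kappa)$ and $\vartheta=15/16$. Let $I\ge1$ be the largest integer such that $I+1\le r^2/28800$ and $\vartheta^{I-1}H\ge1$. For $0\le i\le I$, set
\[\delta_i=\max\Big\{\ell,\frac\eps{240(i+1)}\Big\}.\]
Let $\lambda_0=\delta_0/D=Le^{-H}$. For $i\in[I]$, let $H_i=\vartheta^{I-i}H$ and $\lambda_i=\lambda_0e^{H_i}$. Then~\eqref{eq-params} holds, because
\[\sum_{i=0}^I\delta_i^2\le(I+1)\ell^2+2(\eps/240)^2\le(\eps/120)^2.\]
By Lemmas~\ref{lem-outer} and~\ref{lem-res}(a), the cost of stage $i$ is
\[O\big(q_i^8\,i^4\,e^{H-H_i}(i+\ln q_i)\big).\]
For $i\ge2$, we have $q_i^8=e^{H_i/2}$ and $H_i\ge\vartheta^{1-i}$. These stages together cost
\[O\Big(e^H\sum_{i\ge2}i^4(i+H_i)e^{-H_i/2}\Big)=O(\kappa).\]
The first stage has $q_1=e^{H_1}$ and costs $O(\kappa e^{8H_1})$. By the maximality of $I$, either $H_1<1/\vartheta$ or $I+2>r^2/28800$. In both cases $H_1\le2+Ce^{-cr^2}H$, which gives the stated bound.
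\end{proof}

Table~\ref{tab} compares these results with related ones. A plus sign marks a property that applies, and $\tilde O$ hides logarithmic factors.

\begin{table}[h!]
\centering
\caption{Assumptions and evaluation bounds. The last two rows use Assumption~\ref{as-main} with $r\ge240$.}\label{tab}
\begin{tabular}{lccl}
\toprule
& VI$(K,F)$ must have & Perturbation of & Bound\\
& a Minty solution & size $\Theta(\eps)$ allowed &\\
\midrule
\cite[Theorems 10, 11]{AN} & $+$ & $-$ & asymptotic convergence\\
\cite{Dia} (monotone $F$) & $+$ & $-$ & $\tilde O(\kappa)$\\
\cite{AFSZ} & $+$ & $-$ & polynomial in $m$ and $\ln(1/\eps)$\\
Theorem~\ref{thm-upper} & $-$ & $+$ & $\tilde O(m\,\kappa^{C/r^2})$\\
Theorem~\ref{thm-free} & $-$ & $+$ & $O(\kappa^{1+Ce^{-cr^2}})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec-concl}
We considered VIs whose mapping is within distance $\ell$ of a monotone Lipschitz mapping. For $240\le\eps/\ell\le c\sqrt{\ln\kappa}$ and $m\ge\ln^3\kappa$, the number of evaluations needed to reach residual $\eps$ is $\kappa^{\Theta(\ell^2/\eps^2)}$, up to a factor $O(m\ln^4\kappa)$. Hence, a bounded continuous perturbation of a strongly monotone VI preserves the existence of a solution, but it can rule out a cost polynomial in $m$ and $\ln\kappa$ at accuracies well above its own size. In contrast, the optimal dimension-free rate persists down to residuals of order $\ell\sqrt{\ln\ln N}$.

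Our bounds count evaluations only, and the constants are large. The upper bounds do not cover $\eps<240\,\ell$. We do not know whether the factor $\sqrt{\ln\ln N}$ in Corollary~\ref{cor-rate} can be reduced.

\end{document}
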